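# The Minimax Cost of the Information Gap in Incentivized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a system that pays a myopic user to explore in a linear bandit. The user estimates rewards from $d_x$ private features, while the system sees $d_v\ge d_x$ less informative ones. Wang et al. (2021) bounded both regret and compensation by $O(d_v\sqrt T\log T)$ and asked for a gap-independent compensation lower bound. Given $d_x$, we reduce both bounds to $O(\sqrt{d_xd_vT}\log T)$. When arm sets may depend on the history, this is optimal up to logarithms, and the least compensation that secures regret $\bar R$ is $\tilde\Theta(d_xd_vT/\bar R)$. When arm sets are chosen in advance and the noise is non-degenerate, a second algorithm has regret and compensation $O(d_x\sqrt T\log T)+\mathrm{poly}(d_v,\log T)$. Its leading term does not depend on $d_v$ and is also optimal up to logarithms.

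## 1 Introduction

A recommender system learns only from the items its users choose. Myopic users choose whatever looks best now, so a good item with a poor start may never be tried again. Payments can correct this (Frazier et al., 2014; Wang & Huang, 2018), and the system then wants both its regret and its total payment to be small.

Wang et al. (2021) introduced a linear version of this problem with an *information gap*: the user regresses on $d_x$ features that are a hidden linear image of the system's $d_v$ features. Their system runs LinUCB on its own features and pays enough for the user to comply. Regret and compensation are then $O(d_v\sqrt T\log T)$, against $O(d_x\sqrt T\log T)$ without a gap. We know of no later improvement. Their compensation lower bound is logarithmic in $T$, and they left an $\Omega(\sqrt T)$ bound open.

In this paper, we determine what the gap costs. Our algorithms make use of the user's estimate, which is better than the system's. The first posts a bonus on every arm and lets the user choose, which gives $O(\sqrt{d_xd_vT}\log T)$. The second also learns the user's confidence widths, by observing how the user's choices respond to reward noise. For arm sets chosen in advance, this confines $d_v$ to an additive term. We prove lower bounds that match the leading terms in both settings and answer the open question. The paper is theoretical and reports no experiments.

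## 2 Problem Definition

**Notations and assumptions.** We use the model of Wang et al. (2021). In round $t=1,\dots,T$ a finite arm set $\mathcal A_t$ is presented. For each arm $a$, the system sees $v_a\in\mathbb R^{d_v}$ with $\|v_a\|\le1$, and the user sees $x_a\in\mathbb R^{d_x}$. Matrix norms are operator norms, $\|y\|_A^2=y^\top Ay$, and $u_\pm=\max(\pm u,0)$.

**Assumption 1 (Information gap).** We have $d_x\le d_v$ and $x_a=Pv_a$, for a matrix $P$ with $\|P\|\le1$ that is unknown to the system.

**Reward mapping.** Arm $a$ has mean $\mu_a=x_a^\top\theta_x^*=v_a^\top\theta_v^*$, where $\|\theta_x^*\|\le1$ and $\theta_v^*=P^\top\theta_x^*$. Both parties observe the pulled arm $a_t$ and the reward $r_t=\mu_{a_t}+\eta_t$. Let $\mathcal F_t$ contain everything that precedes $r_t$, including $a_t$. Given $\mathcal F_t$, the noise $\eta_t$ is centered and $R$-sub-Gaussian.

Write $x_t=x_{a_t}$ and $v_t=v_{a_t}$. The user computes
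$$A_{x,t}=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_{x,t}=A_{x,t}^{-1}\sum_{s<t}x_sr_s,\qquad \hat r_{a,t}=x_a^\top\hat\theta_{x,t}.$$
We call $\hat r_{a,t}$ the *score* of arm $a$. The system's $A_{v,t}$ and $\hat\theta_{v,t}$ are defined in the same way.

By default, arm sets are *adaptive*: they may depend on the history. The upper bounds of Wang et al. hold in this generality. Only our second algorithm needs more.

**Assumption 2 (Oblivious arm sets, non-degenerate noise).** All arm sets and features are fixed before round 1, although they are revealed one round at a time. Moreover, $\mathbb E[\eta_t^2\mid\mathcal F_t]\ge\sigma^2$ for a known $\sigma\in(0,\min(1,R)]$.

**Objective.** The system offers $c_{a,t}\ge0$ on each arm. The user pulls $a_t\in\arg\max_a(\hat r_{a,t}+c_{a,t})$ and receives $c_{a_t,t}$. All ties are broken by a fixed order. Regret and compensation are
$$R(T)=\sum_{t}\Big(\max_{a\in\mathcal A_t}\mu_a-\mu_{a_t}\Big),\qquad C(T)=\sum_tc_{a_t,t}.$$

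The system knows $T,\lambda,R$ and $d_x$, or an upper bound to use in place of $d_x$. The payments of Wang et al. do not use $d_x$. Section 4.2 shows that their bound cannot be improved in general without it.

Asymptotic notation treats $\lambda$ and $R$ as constants and takes the confidence parameter $\delta$ to be inverse polynomial in $T$. A tilde hides logarithmic factors.

## 3 Method

Both algorithms use the quantities
$$\ell=\Big(1+\frac1\lambda\Big)\log\Big(e+T+\frac T\lambda\Big),\qquad \alpha_x=1+\sqrt\lambda+R\sqrt{d_x\ell+2\log(T/\delta)},$$
and $\alpha_v$, which is defined like $\alpha_x$ with $d_v$ in place of $d_x$. We need two known results.

**Lemma 1 (Abbasi-Yadkori et al., 2011).** Let $y_s\in\mathbb R^d$ be $\mathcal F_s$-measurable, let $S_t=\sum_{s<t}y_sy_s^\top$, and let $\kappa>0$.

(a) With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}y_s\eta_s\Big\|^2_{(\kappa I+S_t)^{-1}}\le R^2\big(\log\det(I+S_t/\kappa)+2\log(1/\delta)\big).$$

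(b) With probability at least $1-\delta$, $\|\hat\theta_{x,t}-\theta_x^*\|_{A_{x,t}}\le\alpha_x$ for all $t\le T$. The same holds with $v$ in place of $x$.

(c) If $\|y_s\|^2\le b$ for all $s$, then $\sum_{t\le T}\|y_t\|^2_{(\kappa I+S_t)^{-1}}\le(1+b/\kappa)\,d\log(1+Tb/\kappa)$.

This form of (c) follows from $u\le(1+u)\log(1+u)$ by telescoping determinants. In particular,
$$\sum_t\|x_t\|^2_{A_{x,t}^{-1}}\le d_x\ell,\qquad\sum_t\|v_t\|^2_{A_{v,t}^{-1}}\le d_v\ell.\tag{1}$$

**Lemma 2 (from Lemma 2 of Wang et al., 2021).** We have $\|A_{x,t}^{-1/2}PA_{v,t}^{1/2}\|\le1$. Hence $\|x_a\|_{A_{x,t}^{-1}}\le\|v_a\|_{A_{v,t}^{-1}}$.

*Proof.* $PA_{v,t}P^\top=A_{x,t}-\lambda(I-PP^\top)\preceq A_{x,t}$. ∎

### 3.1 Incentivized exploration with adaptive arm sets

By Lemmas 1(b) and 2, with probability at least $1-\delta$,
$$|\hat r_{a,t}-\mu_a|\le\alpha_x\|x_a\|_{A_{x,t}^{-1}}\le\alpha_x\|v_a\|_{A_{v,t}^{-1}}\quad\text{for all }a,t.\tag{2}$$
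The system can compute the right side, which involves $\alpha_x$ rather than $\alpha_v$. Posting it as a bonus makes the user optimistic.

> **Algorithm 1: Posted Bonuses**
>
> **Input:** $\epsilon\ge0$.
>
> In round $t$, offer $c_{a,t}=\big(\alpha_x\|v_a\|_{A_{v,t}^{-1}}-\epsilon\big)_+$ on every $a\in\mathcal A_t$.

### 3.2 Incentivized exploration with oblivious arm sets

The remaining loss is the second inequality in (2). The matrix that determines the user's confidence widths also determines how the scores move after each reward. The system can therefore learn about the widths by tracking the scores.

**Parameters.** Let $\gamma=d_x/d_v$ and $q=(\sigma/(4R))^4$. For $\kappa>0$, put
$$\xi=3\alpha_v\kappa,\quad\zeta=16d_v^2\xi,\quad\rho=\frac{2\zeta}\sigma,\quad J=\Big\lceil\frac1q\Big(\frac{50d_v^3\ell}\kappa\log\frac2\kappa+8\log\frac1\delta\Big)\Big\rceil.$$
Let $\kappa$ be the largest element of $\{1/2,1/4,\dots\}$ satisfying
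$$6\alpha_v\sqrt\kappa+\xi+\zeta\le\sqrt\gamma,\qquad100J\rho^2\le\gamma^2.\tag{3}$$
Since $J\rho^2=\tilde O(d_v^8\kappa/\sigma^6)$, we have $1/\kappa=\tilde O(d_v^{10}/(\sigma^6d_x^2))$.

**Epochs.** In an epoch that starts in round $\tau$, freeze $V=A_{v,\tau}$ and $\hat\theta=\hat\theta_{v,\tau}$. Set $y_a=V^{-1/2}v_a$, $y_s=y_{a_s}$, and
$$S_t=\sum_{s=\tau}^{t-1}y_sy_s^\top,\qquad z_t=\sum_{s=\tau}^{t-1}y_s(r_s-v_s^\top\hat\theta).$$
The epoch ends with the first round $t$ for which $\operatorname{tr}S_{t+1}\ge\kappa$ or $t=T$.

Every epoch but the last multiplies $\det A_v$ by at least $1+\kappa\ge e^{\kappa/2}$. Within an epoch, $A_{v,t}\preceq2V$. Hence
$$\#\text{epochs}\le3d_v\ell/\kappa,\qquad\sum_{t\le T}\|y_t\|^2\le2d_v\ell.\tag{4}$$

The unknowns of an epoch are
$$g=V^{1/2}(P^\top\hat\theta_{x,\tau}-\hat\theta),\qquad M=V^{1/2}P^\top A_{x,\tau}^{-1}PV^{1/2}.$$
Let $\mathcal E_t$ be the event that, in every round $t'\le t$, both bounds of Lemma 1(b) hold and $\|\sum_{s=\tau}^{t'-1}y_s\eta_s\|\le\alpha_v\sqrt{2\kappa}$, where $\tau$ starts the epoch of $t'$.

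**Lemma 3.** We have $\mathbb P(\mathcal E_T)\ge1-3\delta$. On $\mathcal E_t$, we have $0\preceq M\preceq I$, $\|g\|\le2\alpha_v$ and $\|z_t\|\le3\alpha_v\sqrt\kappa\le1$. Moreover, there is a vector $\nu_t$ with $\|\nu_t\|\le\xi$ such that, for every arm,
$$\hat r_{a,t}=v_a^\top\hat\theta+y_a^\top(g+Mz_t+\nu_t),\tag{5}$$
$$\|x_a\|^2_{A_{x,t}^{-1}}\le\|y_a\|_M^2\le\|x_a\|^2_{A_{x,t}^{-1}}+\kappa\|y_a\|^2.\tag{6}$$

The proof is in Appendix A. By (5), each choice of the user gives an approximate linear inequality in $(g,M)$. The system keeps a convex set $\mathcal K$ of possible values. At the start of each epoch it resets $\mathcal K$ to
$$\mathcal K_0=\{(g',M'):\|g'\|\le3\alpha_v,\ M'\text{ symmetric},\ \|M'\|\le2\}.$$

> **Algorithm 2: Learned Bonuses**
>
> In round $t$, form the set of *candidates*
> $$\mathcal B_t=\Big\{a\in\mathcal A_t:\ v_a^\top\hat\theta+2\alpha_v\|y_a\|\ge\max_{b\in\mathcal A_t}\big(v_b^\top\hat\theta-2\alpha_v\|y_b\|\big)\Big\}.$$
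> Let $w_t=\max_{a\in\mathcal B_t}\|y_a\|$. Let $\mathcal U_t$ be the set of vectors $(y_a-y_b)/\|y_a-y_b\|$ over candidates with $y_a\ne y_b$. Apply the first case that fits. All unspecified offers are zero.
>
> **Wide round:** $w_t>\rho$. Offer $9\alpha_vw_t$ on a candidate $p_t$ with $\|y_{p_t}\|=w_t$.
>
> **Probe round:** for some $u=(y_a-y_b)/\|y_a-y_b\|\in\mathcal U_t$, the range of $f(g',M')=u^\top(g'+M'z_t)$ over $\mathcal K$ is longer than $\zeta$.
> - Let $m$ be the median of $f$ under the uniform distribution on $\mathcal K$, and let $\pi=(v_a-v_b)^\top\hat\theta+m\|y_a-y_b\|$.
> - Offer $9\alpha_vw_t+\pi_-$ on $a$ and $9\alpha_vw_t+\pi_+$ on $b$.
> - If $a$ is pulled, intersect $\mathcal K$ with $\{f\ge m-2\xi\}$. Otherwise intersect it with $\{f\le m+2\xi\}$.
>
> **Regular round:** let $(\tilde g,\tilde M)$ be the centroid of $\mathcal K$, and define (with $\max\emptyset=0$)
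> $$N_t(y)=\max\big\{|u^\top(M'-M'')y|:\ u\in\mathcal U_t,\ (g',M'),(g'',M'')\in\mathcal K\big\},$$
> $$\phi(a)=\gamma\|y_a\|^2+\frac{N_t(y_a)^2}\gamma,\quad h(a)=y_a^\top\tilde My_a+\phi(a),\quad B(a)=\sqrt{h(a)-\min_{b\in\mathcal B_t}h(b)}.$$
> - Let $p_t$ maximize $v_a^\top\hat\theta+y_a^\top\tilde g+\sqrt\gamma\|y_a\|+\alpha_xB(a)$ over $\mathcal B_t$.
> - Offer $2\sqrt\gamma\|y_{p_t}\|+\alpha_xB(p_t)+1/T$ on $p_t$.

**Lemma 4.** On $\mathcal E_t$ the following hold.

(a) The set $\mathcal B_t$ contains every arm of highest mean and every arm of highest score.

(b) In a wide round the user pulls $p_t$, and regret and payment are each at most $9\alpha_v\|y_t\|$. In a probe round each is at most $23\alpha_v\rho$.

(c) We have $(g,M)\in\mathcal K$. Up to and including round $t$, the current epoch has at most $7d_v^2\log(2/\kappa)$ probes.

*Proof.* By Lemma 1(b) and (2), both $\mu_a$ and $\hat r_{a,t}$ lie within $2\alpha_v\|y_a\|$ of $v_a^\top\hat\theta$. This gives (a). It also shows that two candidates differ by at most $8\alpha_vw_t$, both in mean and in score.

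In wide and probe rounds $w_t>0$, so a candidate offered at least $9\alpha_vw_t$ beats every unpaid arm. In a probe, $|m|\le3\alpha_v+2\le5\alpha_v$, so $|\pi|\le14\alpha_vw_t$. This proves (b).

For (c), we show that $\mathcal K$ contains $\mathcal K_*=(g,M)+\frac\kappa2\mathcal K_0$ throughout the epoch. This holds initially by Lemma 3. In a probe the user pulls $a$ or $b$, and the offers differ by $\pi$. If $a$ is pulled, (5) gives $f(g,M)\ge m-\xi$. Since $|f|\le\frac52\kappa\alpha_v\le\xi$ on $\frac\kappa2\mathcal K_0$, the cut retains $\mathcal K_*$. The case of $b$ is symmetric.

The set $\mathcal K$ has dimension $n\le2d_v^2$. It contains the two cones that join any section $\{f=\text{const}\}$ to a minimizer and a maximizer of $f$. Hence the density of $f$ under the uniform distribution is at most $n/\zeta$. A cut therefore keeps at most a fraction $\frac12+2\xi n/\zeta\le\frac34$ of the volume. Since $\operatorname{vol}\mathcal K_*=(\kappa/2)^n\operatorname{vol}\mathcal K_0$, there are at most $n\log(2/\kappa)/\log(4/3)\le7d_v^2\log(2/\kappa)$ cuts. ∎

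Choices reveal only differences between arms, so squared widths are learned only up to a common additive constant. The next lemma shows that this suffices.

**Lemma 5.** In a regular round, on $\mathcal E_t$, the user pulls $p_t$. The regret is at most $5\alpha_x\omega_t$ and the payment is at most $3\alpha_x\omega_t+1/T$, where $\omega_t^2=\|y_{p_t}\|_M^2+2\phi(p_t)$.

*Proof.* Write $p=p_t$ and $E=M-\tilde M$, and let $a$ be any candidate. Since $E$ is symmetric and $(g,M)\in\mathcal K$,
$$y_a^\top Ey_a-y_p^\top Ey_p=(y_a-y_p)^\top E(y_a+y_p)\le(\|y_a\|+\|y_p\|)\big(N_t(y_a)+N_t(y_p)\big)\le\phi(a)+\phi(p).$$
This rearranges to $\|y_a\|_M^2+B(p)^2\le B(a)^2+\omega_t^2$. Some candidate has $B=0$, so
$$B(p)\le\omega_t,\qquad\|y_a\|_M\le B(a)+\omega_t.\tag{7}$$

No probe was triggered. By (5), $\hat r_{a,t}-\hat r_{p,t}$ therefore differs from $(v_a-v_p)^\top\hat\theta+(y_a-y_p)^\top\tilde g$ by at most $(\xi+\zeta+2\|z_t\|)\|y_a-y_p\|$. By (3), this is at most $\sqrt\gamma(\|y_a\|+\|y_p\|)$. The choice of $p$ now gives
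$$\hat r_{a,t}-\hat r_{p,t}\le2\sqrt\gamma\|y_p\|+\alpha_x\big(B(p)-B(a)\big).\tag{8}$$

The highest-scoring arm is a candidate, so the offer makes $p$ the unique best choice. The payment bound follows from (7), $\sqrt\gamma\|y_p\|\le\omega_t$ and $\alpha_x\ge1$. For an optimal arm $a$, (2) and (6)–(8) give
$$\mu_a-\mu_p\le\hat r_{a,t}-\hat r_{p,t}+\alpha_x(\|y_a\|_M+\|y_p\|_M)\le5\alpha_x\omega_t.\qquad∎$$

**Lemma 6.** Under Assumption 2, with probability at least $1-4\delta$, the event $\mathcal E_T$ holds and
$$\sum_{t\text{ regular}}N_t(y_t)^2\le50J\rho^2d_v\ell.$$

*Proof Sketch.* While the epoch and $\mathcal K$ are unchanged, the target arms do not depend on new rewards. Suppose two matrices in $\mathcal K$ disagree substantially on recently pulled arms. Then the noise in $z_t$ separates their predicted scores with probability at least $q$, which triggers a probe. Probes are few, so such disagreements are few. The full proof is in Appendix A. ∎

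**Discussion.** Assumption 2 is used only in Lemma 6. Adaptive arm sets can be chosen, after the noise is seen, so that different values of $P$ predict identical scores. Theorem 3 below exploits this.

## 4 Analysis

We first bound the regret and compensation of the two algorithms, and then prove lower bounds for both settings.

### 4.1 Regret and compensation upper bound

**Theorem 1 (Adaptive arm sets).** Under Assumption 1, Algorithm 1 satisfies
$$R(T)\le\epsilon T+2\alpha_x\sqrt{d_v\ell T}$$
with probability at least $1-\delta$. It always satisfies
$$C(T)\le\min\Big\{\alpha_x\sqrt{d_v\ell T},\ \frac{\alpha_x^2d_v\ell}{4\epsilon}\Big\}.$$
For $\epsilon=0$, both are $O(\sqrt{d_xd_vT}\log T)$.

*Proof.* Let $b_t=\alpha_x\|v_t\|_{A_{v,t}^{-1}}$, and let $a$ be optimal in round $t$. By (2),
$$\mu_a\le\hat r_{a,t}+c_{a,t}+\epsilon\le\hat r_{a_t,t}+c_{a_t,t}+\epsilon\le\mu_{a_t}+2b_t+\epsilon.$$
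The payment is $(b_t-\epsilon)_+\le\min\{b_t,b_t^2/(4\epsilon)\}$. Sum over $t$ using (1) and Cauchy–Schwarz. ∎

**Theorem 2 (Oblivious arm sets).** Under Assumptions 1 and 2, with probability at least $1-4\delta$, Algorithm 2 satisfies
$$\max\{R(T),C(T)\}\le15\alpha_x\sqrt{d_x\ell T}+\frac{\sigma\ell}{d_v\kappa}=O(d_x\sqrt T\log T)+\tilde O\Big(\frac{d_v^9}{\sigma^5d_x^2}\Big).$$

*Proof.* Work on the event of Lemma 6. Condition (3) implies $\kappa\le\gamma$. By (6), and then (1), (4), Lemma 6 and (3),
$$\sum_{t\text{ regular}}\omega_t^2\le\sum_t\|x_t\|^2_{A_{x,t}^{-1}}+3\gamma\sum_t\|y_t\|^2+\frac2\gamma\sum_{t\text{ regular}}N_t(y_t)^2\le d_x\ell+6d_x\ell+d_x\ell.$$
By Lemma 5 and Cauchy–Schwarz, regular rounds contribute at most $15\alpha_x\sqrt{d_x\ell T}$ to each of $R(T)$ and $C(T)$.

A wide round costs at most $9\alpha_v\|y_t\|^2/\rho$, so by (4) wide rounds contribute at most $18\alpha_vd_v\ell/\rho$. By (4) and Lemma 4(c) there are at most $J\le\rho^{-2}$ probes, which contribute at most $23\alpha_v/\rho$. Finally, $41\alpha_vd_v\ell/\rho\le\sigma\ell/(d_v\kappa)$. ∎

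Bounds of the same order hold in expectation. Take $\delta=1/T$, and stop making offers as soon as one could push the total payment above the stated bound.

### 4.2 Regret and compensation lower bound

In this section the noise is i.i.d. $N(0,1)$ and algorithms may be randomized. The constants $c,T_0>0$ depend only on $\lambda$. Full proofs are in Appendix A.

**Theorem 3 (Adaptive arm sets).** Let $d_v\ge d_x\ge4$, $T\ge T_0$ and $0<\bar R\le10^{-6}T$. Suppose an algorithm has $\mathbb ER(T)\le\bar R$ on every instance. Then on some instance
$$\min\{\mathbb ER(T),\mathbb EC(T)\}\ge10^{-6}\,\frac{d_xd_vT}{\bar R}.$$
In particular, $\bar R\ge10^{-3}\sqrt{d_xd_vT}$. The interaction on this instance can also be generated by a user with a single feature.

*Proof Sketch.* We split the coordinates into about $d_v/d_x$ blocks, one of which the user sees. Each block offers only arms orthogonal to its current ridge estimate and to its posterior mean. The user's choices then reveal nothing about which block matters, and the rewards reveal almost nothing. The system must explore every block, and it must pay to draw the user away from a safe arm. ∎

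Theorems 1 and 3 show that the minimax regret is $\tilde\Theta(\min\{T,\sqrt{d_xd_vT}\})$. Taking $\epsilon=\bar R/(2T)$ gives the trade-off as well. For every target $\bar R$ from $\tilde\Theta(\sqrt{d_xd_vT})$ up to $10^{-6}T$, the least worst-case compensation is $\tilde\Theta(d_xd_vT/\bar R)$.

The last sentence of Theorem 3 explains why the system needs a bound on $d_x$. Suppose an algorithm is not told $d_x$ and guarantees regret $\tilde O(d_v\sqrt T)$ for all users. Applying the theorem with $d_x=d_v$ shows that, for large $T$, its regret and compensation are $\tilde\Omega(d_v\sqrt T)$ against a one-dimensional user.

**Theorem 4 (Oblivious arm sets).** Let $d_v\ge d_x\ge1$, $T\ge T_0$ and $d_x\sqrt T\le\bar R\le cT/\log^5T$. Suppose an algorithm has $\mathbb ER(T)\le\bar R$ on every instance with oblivious arm sets. Then on one such instance, even if $P$ is known,
$$\mathbb EC(T)\ge\frac{c\,d_x^2T}{\bar R\log^4T}.$$

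*Proof Sketch.* After some forced observations, the arms are the vertices of a cube. Many coordinates look slightly negative but may be positive, so they must be explored. A maximal inequality shows that the system cannot make most of them look attractive, even by correlating coordinates. It must pay for each one. ∎

Thus, for large $T$, regret $\tilde O(d_x\sqrt T)$ requires compensation $\tilde\Omega(d_x\sqrt T)$. Theorems 3 and 4 answer the question of Wang et al., including the dependence on dimension.

Regret $\Omega(d_x\sqrt T)$ is itself unavoidable for $T\ge d_x^2$. This holds even for a learner that pulls arms directly from the unit ball (Lattimore & Szepesvári, 2020, Theorem 24.2), and hence from a fine finite net of it. Both leading terms in Theorem 2 are therefore optimal up to logarithms.

## 5 Related Work

One line of research induces exploration by withholding information (Kremer et al., 2014), and Sellke (2023) and Schiffer & Sellke (2025) treat its linear case. We follow the line that uses payments (Frazier et al., 2014; Wang & Huang, 2018; Agrawal & Tulabandhula, 2020). The closest work is Wang et al. (2021), to whom the model and Lemma 2 are due. Kannan et al. (2017) pay confidence widths to an agent whose estimates are hidden, with fairness as the goal. Our compensation lower bounds follow the outline of Wang & Huang: low regret forces many pulls of arms that look bad, and each such pull must be paid for.

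The probes adapt volume-cutting methods from contextual search (Lobel et al., 2018; Liu et al., 2021). Scheid et al. (2024) use such methods to learn an agent's fixed preferences. Liu & Ratliff (2025) use conservative cuts for a learning agent, and obtain $\tilde O(d^{4/3}T^{2/3})$ regret in a model with shared features and separate rewards. Algorithm 2 differs in also learning the matrix that governs the agent's updates.

The rate in Theorem 1 has the same form as that of sparse linear bandits, where a small confidence radius is also paired with a high-dimensional design matrix (Abbasi-Yadkori et al., 2012). Lower bounds for that problem do not transfer directly, because here the user's choices carry information. Zhu & Nowak (2022) show a related obstacle to adapting to an unknown dimension. Jin (2026) separates adaptive from oblivious arm sets in ordinary linear contextual bandits with few arms.

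## 6 Conclusions and Future Work

With adaptive arm sets, the information gap multiplies minimax regret and the corresponding compensation by $\tilde\Theta(\sqrt{d_v/d_x})$. With oblivious arm sets and non-degenerate noise, it costs only an additive term that is polylogarithmic in $T$.

Our additive term is large in $d_v$, so Algorithm 2 has the better guarantee only at long horizons. We do not claim that this term is optimal. Finding its true order and removing the variance condition remain open.

## A Proof Details

Auxiliary symbols are local to each proof.

### Proof of Lemma 3

For each fixed $\tau\le T$, apply Lemma 1(a) with confidence $\delta/T$ to the vectors $A_{v,\tau}^{-1/2}v_s$, $s\ge\tau$. While $\operatorname{tr}S_t<\kappa$, we have $\log\det(I+S_t/\kappa)\le1$ and $\kappa I+S_t\preceq2\kappa I$. This gives the noise bound in $\mathcal E_T$. With Lemma 1(b), a union bound gives $\mathbb P(\mathcal E_T)\ge1-3\delta$.

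Let $G=PV^{1/2}$ and $M_t=G^\top A_{x,t}^{-1}G$. Then $x_a=Gy_a$, $M=M_\tau$ and $A_{x,t}=A_{x,\tau}+GS_tG^\top$. By Lemma 2, $0\preceq M_t\preceq M\preceq I$. The resolvent identity gives $M-M_t=M_tS_tM$, which has norm at most $\kappa$. This proves (6).

Next,
$$g=G^\top(\hat\theta_{x,\tau}-\theta_x^*)+V^{1/2}(\theta_v^*-\hat\theta),\qquad z_t=\sum_{s=\tau}^{t-1}y_s\eta_s+S_tV^{1/2}(\theta_v^*-\hat\theta).$$
Hence $\|g\|\le\alpha_x+\alpha_v$ by Lemma 2. Also $\|z_t\|\le\alpha_v(\sqrt{2\kappa}+\kappa)\le3\alpha_v\sqrt\kappa$, which is at most 1 by (3).

Finally, the normal equations give
$$\hat\theta_{x,t}-\hat\theta_{x,\tau}=A_{x,t}^{-1}\sum_{s=\tau}^{t-1}x_s(r_s-x_s^\top\hat\theta_{x,\tau})=A_{x,t}^{-1}G(z_t-S_tg).$$
So (5) holds with $\nu_t=(M_t-M)z_t-M_tS_tg$, and $\|\nu_t\|\le\kappa(1+2\alpha_v)\le\xi$. ∎

### Proof of Lemma 6

Call $(V,\hat\theta,\mathcal K)$ the *state*. The arm sets are fixed, so a state determines $w_t$, $\mathcal U_t$ and a target $p_t$ for every future round. Here $p_t$ is given by the wide rule if $w_t>\rho$ and by the regular rule otherwise.

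Call round $t$ a *break* if it is a probe, if it ends an epoch, or if $\mathcal E_t$ fails. This event is $\mathcal F_t$-measurable. In a round that is not a break, the state does not change, and $a_t=p_t$ by Lemmas 4 and 5.

**Segments.** We divide time into consecutive segments, stopping at the first failure of $\mathcal E_t$. Suppose a segment starts in round $t_0$. Compute all future quantities from the state at the start of that round. Let $t_1$ be the first round $t>t_0$ such that $w_t\le\rho$ and, for some $u\in\mathcal U_t$ and $(g',M'),(g'',M'')\in\mathcal K$,
$$\sum_{s=t_0}^{t-1}\big(u^\top(M'-M'')y_{p_s}\big)^2>\rho^2.\tag{9}$$
Put $t_1=\infty$ if there is no such round.

If $[t_0,t_1]$ contains a break, the segment ends with the first one and is called *broken*. Otherwise it ends in round $t_1-1$. Segment starts are stopping times. Both $t_1$ and a witness for (9) are $\mathcal F_{t_0}$-measurable.

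**Each segment is broken with conditional probability at least $q$.** If $t_1=\infty$, this is clear because round $T$ is a break. Otherwise, condition on $\mathcal F_{t_0}$ and fix a witness. Put $E=M'-M''$ and $k_s=u^\top Ey_{p_s}$, and define
$$X=X_0+\sum_{s=t_0}^{t_1-1}k_s\eta_s,\qquad X_0=u^\top(g'-g''+Ez_{t_0})+\sum_{s=t_0}^{t_1-1}k_s(\mu_{p_s}-v_{p_s}^\top\hat\theta).$$
If the segment is not broken, then $X=u^\top(g'-g''+Ez_{t_1})$ and round $t_1$ is regular. Hence $|X|\le\zeta$.

Under the conditioning, $X_0$ and the $k_s$ are constants. Martingale increments are orthogonal, so
$$\mathbb EX^2\ge X_0^2+\sigma^2\sum k_s^2>4\zeta^2.$$
The variable $X-X_0$ is sub-Gaussian with variance proxy $R^2\sum k_s^2$, so its fourth moment is at most $16R^4(\sum k_s^2)^2$. Thus $\mathbb EX^4\le128(R/\sigma)^4(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P(|X|>\zeta)\ge\mathbb P\big(X^2>\tfrac14\mathbb EX^2\big)\ge\frac9{16\cdot128}\Big(\frac\sigma R\Big)^4\ge q.$$

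**Number of segments.** By (4) and Lemma 4(c), the number of broken segments is always at most
$$\frac{3d_v\ell}\kappa\Big(7d_v^2\log\frac2\kappa+1\Big)+1\le\frac{25d_v^3\ell}\kappa\log\frac2\kappa\le\frac{qJ}2.$$
Count nonexistent segments as broken. Then the number of broken segments among the first $J$ stochastically dominates a $\mathrm{Bin}(J,q)$ variable. By the Chernoff bound, more than $J$ segments exist with probability at most $e^{-qJ/8}\le\delta$.

**Contribution of one segment.** Work on $\mathcal E_T$. Let $t<t_1$ be a regular round of the segment. Let $H_t=\rho^2I+\sum_sy_sy_s^\top$, where the sum runs over the earlier regular rounds of the segment.

For any $u$ and $E=M'-M''$ in the definition of $N_t$, inequality (9) fails and $\|Eu\|\le4$. Hence $\|Eu\|_{H_t}^2\le17\rho^2$, and Cauchy–Schwarz gives
$$N_t(y_t)^2\le17\rho^2\|y_t\|^2_{H_t^{-1}}.$$
Regular rounds have $\|y_t\|\le\rho$, so by Lemma 1(c) these terms sum to at most $34\rho^2d_v\ell$. If round $t_1$ belongs to the segment and is regular, it adds at most $16\rho^2$. Each segment thus contributes at most $50\rho^2d_v\ell$. ∎

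### Proof of Theorem 3

Put
$$k=d_x-1,\quad N=\Big\lfloor\frac{d_v-1}k\Big\rfloor,\quad\epsilon=\frac{1000\bar R}T\le10^{-3},\quad\beta=\frac k{\epsilon^2}.$$
Then $Nk^2\ge d_xd_v/4$.

**Instances.** We use one coordinate $e_0$ and $N$ disjoint blocks of $k$ further coordinates. In instance $(i,\vartheta)$, the matrix $P$ keeps coordinate 0 and block $i$, and $\theta_x^*=(1/2,\vartheta)$. The instance is admissible if $\|\vartheta\|\le1/2$.

All instances generate arm sets by the same rule. The first $\lceil T/2\rceil$ rounds offer only $e_0$. In a later round, let $\Sigma_j=\sum v_sv_s^\top$ and $b_j=\sum v_sr_s$, summed over past pulls in block $j$. By a fixed measurable rule, choose a $(k-2)$-dimensional subspace $W_j$ of block $j$ that is orthogonal to both
$$(\lambda I+\Sigma_j)^{-1}b_j\quad\text{and}\quad(\beta I+\Sigma_j)^{-1}b_j.$$
Offer the *safe arm* $\frac\epsilon{16}e_0$, whose mean is $\epsilon/32$. For every $j$, also offer a finite $\frac12$-net of the unit sphere of $W_j$.

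The user's design matrix is block diagonal. In every instance, therefore, all block arms have score zero, and the safe arm's score is the same function of the history. Given the history and the offers, the user's choice does not depend on $(i,\vartheta)$.

Let $\mathbb P_0$ be the law of the interaction when $\vartheta=0$. It does not depend on $i$, and a user who sees only coordinate 0 generates the same law. Let $\mathbb P_i$ be the law for block $i$ with $\vartheta\sim N(0,I/\beta)$. Let $F_i$ be the event that block $i$ is pulled fewer than $k\beta$ times.

**The laws are close.** Under $\mathbb P_i$, the posterior of $\vartheta$ is Gaussian with precision $H=\beta I+\Sigma_i$ and mean $H^{-1}b_i$, which is orthogonal to $W_i$. Given the past, a reward from block $i$ thus has law $N(0,1+u)$ for some $0\le u\le1/\beta$. Under $\mathbb P_0$ it has law $N(0,1)$. All other conditional laws agree.

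We have $\mathrm{KL}(N(0,1)\,\|\,N(0,1+u))\le u^2/4$. Stop the interaction just before the reward of the $\lceil k\beta\rceil$-th pull of block $i$, or at the horizon. This decides $F_i$, and the stopped laws have divergence at most $k\beta/(4\beta^2)=\epsilon^2/4$. By Pinsker's inequality,
$$\mathbb P_0(F_i)\le\mathbb P_i(F_i)+\epsilon.$$

**Each block must be explored.** Work under $\mathbb P_i$. Condition on a history in the second half that has fewer than $k\beta$ pulls of block $i$, so that $\operatorname{tr}H\le2k\beta$. The projection $Z$ of $\vartheta$ onto $W_i$ is a centered Gaussian. For an orthonormal basis $(u_m)$ of $W_i$,
$$\mathbb E\|Z\|^2=\sum_mu_m^\top H^{-1}u_m\ge\sum_m\frac1{u_m^\top Hu_m}\ge\frac{(k-2)^2}{2k\beta}\ge\frac{\epsilon^2}{18}.$$
Since $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, Hölder's inequality gives $\mathbb E\|Z\|\ge\epsilon/8$.

The best arm has mean at least $\|Z\|/2$, while every arm has posterior mean at most $\epsilon/32$. The conditional expected regret of the round is therefore at least $\epsilon/32$.

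If $\|\vartheta\|>1/2$, a round has regret at most $2\|\vartheta\|\le4\|\vartheta\|^2$. Also $\mathbb E\|\vartheta\|^2=\epsilon^2$. Discarding these parameters gives
$$\bar R\ge\lfloor T/2\rfloor\Big(\frac\epsilon{32}\mathbb P_i(F_i)-4\epsilon^2\Big).$$
Hence $\mathbb P_0(F_i)\le96\bar R/(\epsilon T)+129\epsilon\le1/4$ for every $i$.

**Cost under $\mathbb P_0$.** In the second half, the user's estimate of coordinate 0 is $(Q_t/2+Y_t)/(\lambda+Q_t)$. Here $Q_t\ge T/2$ is the sum of squares of that coordinate over past pulls, and $Y_t$ is a martingale with variance at most $T$.

By Doob's inequality, $\max_t|Y_t|\le2\sqrt T$ with probability at least $3/4$. For $T\ge T_0$ the estimate then stays at least $1/4$. On this event, every block pull needs a payment of at least $\epsilon/64$. Every block pull also has regret $\epsilon/32$.

For each $i$, this event and $F_i^c$ hold together with probability at least $1/2$. So expected regret and expected compensation are both at least
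$$\frac\epsilon{64}\cdot k\beta\cdot\frac N2=\frac{Nk^2}{128\epsilon}\ge10^{-6}\frac{d_xd_vT}{\bar R}.$$
This instance is admissible, so its expected regret is at most $\bar R$. The bound on $\bar R$ follows. ∎

### Proof of Theorem 4

Let $k=d_x$, $P=(I_k\ \ 0)$ and $v_a=(x_a,0)$. We write $\theta,\hat\theta_t,A_t$ for the user's quantities. For a large absolute constant $C_0$, put
$$L=\log_2(2T),\quad\Lambda=72L^2,\quad s_0=\frac{C_0\Lambda\bar R}{T\sqrt k},\quad\beta=\lfloor s_0^{-2}\rfloor,\quad s=\beta^{-1/2}.$$
For small $c$ we have $s_0\le1$, so $s_0\le s\le2s_0$. Since $\bar R\ge k\sqrt T$, we also have $k\beta\le T/4$.

**Instances.** Each of the first $k\beta$ rounds offers a single arm, and each $e_j$ is offered $\beta$ times. From round $t_0=k\beta+1$ on, the arm set is $\{0,k^{-1/2}\}^k$.

Let $\mathbb P$ be the joint law under the prior $\theta\sim N(0,I/\beta_0)$, where $\beta_0=\beta/\Lambda^2$. Then $\mathbb E\|\theta\|^2\le4C_0^2\Lambda^4\bar R^2/T^2$. So for any $c'>0$, a small enough $c$ ensures
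$$\beta_0\ge\lambda,\qquad\mathbb P(\|\theta\|>1)\le c'/\Lambda.\tag{10}$$

**The user's estimate has little drift.** For $t\ge t_0$, write $\hat\theta_{t+1}-\hat\theta_t=u_t\chi_t$, where
$$u_t=\frac{A_t^{-1}x_t}{(1+\|x_t\|^2_{A_t^{-1}})^{1/2}},\qquad\chi_t=\frac{r_t-x_t^\top\hat\theta_t}{(1+\|x_t\|^2_{A_t^{-1}})^{1/2}}.$$
By the Sherman–Morrison formula, $\sum_{t\ge t_0}u_tu_t^\top\preceq A_{t_0}^{-1}\preceq s^2I$.

Under $\mathbb P$ and given $\mathcal F_t$, the variable $\chi_t$ is Gaussian with some mean $\psi_t$. Its variance is at most 1, because $\beta_0\ge\lambda$. Under the law $\mathbb Q$ with prior $N(0,I/\lambda)$, it is conditionally standard Gaussian.

Condition on the first $k\beta$ rounds. By the chain rule, the divergence of $\mathbb P$ from $\mathbb Q$ on the remaining rounds is at least the conditional expectation of $\frac12\sum_t\psi_t^2$. By data processing, it is at most the divergence between the two posteriors at time $t_0$.

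Both posteriors are products over coordinates. Let $\varrho=(\beta+\lambda)/(\beta+\beta_0)\in[1-\Lambda^{-2},1]$. Twice the divergence in coordinate $j$ equals
$$\varrho-1-\log\varrho+(1-\varrho)^2(\beta+\lambda)\hat\theta_{t_0,j}^2.$$
Since $(\beta+\lambda)\hat\theta_{t_0,j}\sim N(0,\beta(\Lambda^2+1))$, this has expectation at most $\Lambda^{-4}(\Lambda^2+2)$. Thus
$$\mathbb E\sum_{t\ge t_0}\psi_t^2\le3k/\Lambda^2.$$

Let $D_j=\max_n|\sum_{t=t_0}^nu_{t,j}\psi_t|$. We bound it by the dyadic argument of Rademacher and Menshov. Every initial interval is a disjoint union of at most $L$ dyadic intervals, and every round lies in at most $L$ dyadic intervals. Summing over dyadic intervals $I$,
$$\sum_jD_j^2\le L\sum_I\Big\|\sum_{t\in I}u_t\psi_t\Big\|^2\le L^2s^2\sum_t\psi_t^2.$$
By Markov's inequality,
$$\sum_j\mathbb P(D_j>s)\le\frac{3kL^2}{\Lambda^2}=\frac k{24\Lambda}.\tag{11}$$

**Many coordinates keep looking slightly negative.** Let $m_t$ be the posterior mean under $\mathbb P$. Let $G_j$ be the event that $\hat\theta_{t,j}\le-s$ for all $t\ge t_0$ and $m_{T+1,j}\ge-7s$.

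The variable $\hat\theta_{t_0,j}$ is a centered Gaussian with standard deviation in $[\Lambda s/2,2\Lambda s]$. So it lies in $[-5s,-4s]$ with probability at least $1/(6\Lambda)$. In that case $m_{t_0,j}=\varrho\hat\theta_{t_0,j}\ge-5s$.

Given the first $k\beta$ rounds, the martingales $\sum_tu_{t,j}(\chi_t-\psi_t)$ and $m_{t,j}-m_{t_0,j}$ each have variance at most $s^2$. By Doob's inequality, both stay in $[-2s,2s]$ with probability at least $1/2$. If also $D_j\le s$, then $G_j$ holds. With (11),
$$\sum_j\mathbb P(G_j)\ge\frac k{12\Lambda}-\frac k{24\Lambda}=\frac k{24\Lambda}.\tag{12}$$

**These coordinates must be explored.** Let $n_j$ count the rounds $t\ge t_0$ with $x_{t,j}\ne0$. Suppose $G_j$ holds and $n_j\le k\beta$. Then the $j$-th diagonal entry of the final posterior precision is $\beta_0+\beta+n_j/k\le3\beta$. So $\theta_j$ has posterior variance at least $s^2/3$ and posterior mean at least $-7s$. It exceeds $s$ with posterior probability at least $p_0=\Pr(N(0,1)\ge8\sqrt3)$.

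Regret is a sum of nonnegative contributions from the coordinates. If $\theta_j\ge s$ and $n_j\le k\beta$, coordinate $j$ contributes at least $Ts/(2\sqrt k)$. Discarding $\|\theta\|>1$ by (10),
$$\bar R\ge\frac{Ts}{2\sqrt k}\Big(p_0\sum_j\mathbb P(G_j,\ n_j\le k\beta)-\frac{c'k}\Lambda\Big).$$
Choose $C_0$ and $c'$ so that $(2/C_0+c')/p_0\le1/96$. Since $s\ge s_0$,
$$\sum_j\mathbb P(G_j,\ n_j\le k\beta)\le\frac k{96\Lambda}.\tag{13}$$

**Compensation.** Offers are nonnegative, so the payment in a round is at least the highest score minus the score of the pulled arm. On the cube, this is at least $\sum_jx_{t,j}(\hat\theta_{t,j})_-$. If $G_j$ holds and $n_j>k\beta$, coordinate $j$ therefore costs at least $k\beta s/\sqrt k=\sqrt k/s$ in total. By (10), (12) and (13),
$$\mathbb E\big[C(T)\mathbf 1\{\|\theta\|\le1\}\big]\ge\frac{\sqrt k}s\cdot\frac k{48\Lambda}\ge\frac{k^2T}{96C_0\Lambda^2\bar R}.$$
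Some admissible $\theta$ has at least this expected compensation. Since $\Lambda=O(\log^2T)$, the theorem follows. ∎
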